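# A SHORT CONVERGENCE PROOF FOR THE SHAFTEL–THOMPSON MODULAR DESIGN ALGORITHM WITH LARGEST-INDICATOR PIVOTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shaftel and Thompson gave a tree-basis algorithm for the continuous modular design problem and stated that it converges on nondegenerate problems. This paper gives a short, self-contained proof from two elementary inequalities and a count of pivots. It covers every nondegenerate problem and every start, under two provisos. The dual variable of the pivot cell must be within a fixed factor of the largest eligible one in absolute value, and a simple precaution must be observed at steps of length zero. Examples show that the statement is false if either proviso is omitted.

## 1. INTRODUCTION

Evans [5] asked how many parts of each kind should go into a standard module, and how many modules each application should receive. With costs and demands absorbed into the data, the continuous version is problem (P):

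$$\min\ g=\sum_{i\in I}x_i\qquad\text{s.t.}\qquad x_iy_j\ge r_{ij},\qquad \sum_{j\in J}y_j=1,\qquad x,y\ge0 .$$

Here $I=\{1,\dots,m\}$, $J=\{1,\dots,n\}$ and $R=(r_{ij})\ge0$. A zero row or column of $R$ can be deleted, so we assume there is none.

Charnes and Kirby [2] treated (P) by convex programming, and Passy [9] by geometric programming. Shaftel and Thompson [10] devised an algorithm that pivots on spanning trees. Their main result, Theorem 7 of the 1972 report, states that for a nondegenerate problem it converges to the optimum, possibly in infinitely many steps. For the proof they refer to the thesis of Smeers [11], who later published a convergence proof for a reduced gradient method [12].

The report also sketches an argument: the tree eventually stops changing, and Zangwill's convergence theory [13] then applies. The sketch is incomplete, because the algorithm may leave a tree before optimizing over it and may therefore return to it. The optimality test rests in turn on the Kuhn–Tucker theorem and a constraint qualification.

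This paper has two aims:

1.) To prove convergence directly, without showing that the tree settles and without any general theorem of nonlinear programming.

2.) To make explicit the conditions on the choice of pivot under which this is done, and to show that they cannot be omitted.

The idea is as follows. Let $\delta$ be the largest violation of the optimality test. The error in $\log g$ is at most a constant times $\delta$. A step that no constraint interrupts lowers $\log g$ by at least a constant times $\delta^2$. Interrupted steps cannot follow one another forever.

Separating these two kinds of step is a known device, which we take from the analysis of Frank–Wolfe methods by Lacoste-Julien and Jaggi [7]. Bounds on the error by the largest violation appear in Kitahara and Mizuno [6] for linear programs, and in Agazzotti, Chambolle and Royer [1] for a nonlinear transportation problem. Lemma 1 below is the basic estimate of geometric programming [4]. The inequality in Lemma 2 is the two-point case of the classical comparison of Hellinger and total variation distances [8]. The contribution here is their application to this algorithm, the treatment of zero-length steps, and the examples.

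Our comparison is with the 1972 report; we have not seen the text of [11] or of the journal version of [10]. Part of the algorithm's statement is illegible in the available copy. Section 4 follows the legible part, together with the report's Lemmas 9 and 10, Theorem 5 and worked examples.

## 2. THE PRIMAL PROBLEM AND ITS DUAL

Let $c$ be the least positive entry of $R$. A feasible pair with $g\le G$ satisfies $c\le x_i\le G$ and $c/G\le y_j\le1$. Such pairs form a compact set, on which

$$c^2/G\le x_iy_j\le G. \tag{1}$$

Replacing $(x,y)$ by $(\tau x,y/\tau)$ changes no product $x_iy_j$. We may therefore describe a pair without normalizing it, its value being $g=(\sum x_i)(\sum y_j)$.

THEOREM 1 (Evans). Problem (P) has a unique optimum $(\bar x,\bar y)$. We write $\bar g$ for its value.

PROOF. Existence follows from compactness. If $(x,y)$ and $(x',y')$ are distinct normalized optima, the pair with entries $\sqrt{x_ix_i'}$ and $\sqrt{y_jy_j'}$ satisfies the product constraints. By the Cauchy–Schwarz inequality its value is strictly smaller, a contradiction. ∎

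DEFINITION. A cell $(i,j)$ is *tight* if $x_iy_j=r_{ij}$. A *flow* at a normalized feasible pair is a real matrix $\rho$ with row sums $x_i/g$ and column sums $y_j$.

The dual variables of [10] are $\lambda_{ij}=g\rho_{ij}/(x_iy_j)$. The dual problem there is to maximize $f=\sum\lambda_{ij}r_{ij}$ over nonnegative flows. Since $\sum\rho_{ij}=1$, these satisfy $f\le g$, with equality exactly when $\rho$ vanishes off the tight cells.

LEMMA 1. Every flow, nonnegative or not, satisfies

$$\log\frac g{\bar g}\ \le\ \sum_{i,j}\rho_{ij}\log\frac{x_iy_j}{\bar x_i\bar y_j}.$$

PROOF. By the row and column sums and the concavity of the logarithm,

$$\sum_{i,j}\rho_{ij}\log\frac{\bar x_i\bar y_j}{x_iy_j}
=\sum_i\frac{x_i}{g}\log\frac{\bar x_i}{x_i}+\sum_jy_j\log\frac{\bar y_j}{y_j}
\le\log\frac{\bar g}{g}+\log1 .\qquad∎$$

## 3. TREE SOLUTIONS AND THE MODIFIED PROBLEM

Regard the cells as the edges of the complete bipartite graph on the rows and columns. As in [10], $R$ is *nondegenerate* if there is no cycle on which the two products of alternate entries of $R$ are equal and positive. In that case **no cycle consists of tight cells**. Indeed, on such a cycle both products would equal the product of all the $x_i$ and $y_j$ at its nodes.

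DEFINITION. A *tree solution* is a feasible pair together with a spanning tree $T$, its *basis*. A cell of $T$ that is not tight is *raised*. The *modified problem* $R^*$ has $r^*_{ij}=x_iy_j$ on $T$ and $r^*_{ij}=r_{ij}$ elsewhere.

Since $T$ is connected, the products on $T$ determine the normalized pair. Removing leaves one at a time shows that exactly one flow vanishes off $T$. From now on $\rho$ denotes this flow.

Delete a cell $(p,q)$ from $T$, and let $I_p$ and $J_p$ be the rows and columns of the component containing row $p$. Subtracting the column sums over $J_p$ from the row sums over $I_p$ gives

$$\rho_{pq}=a-b,\qquad\text{where}\quad a=\sum_{i\in I_p}x_i/g,\quad b=\sum_{j\in J_p}y_j. \tag{2}$$

For $t>0$, multiply $x_i$ by $t$ for $i\in I_p$ and divide $y_j$ by $t$ for $j\in J_p$. This multiplies $r^*_{pq}$ by $t$ and leaves the other products on $T$ unchanged. With $P=a(1-b)\ge0$ and $Q=b(1-a)\ge0$, the new value $g(t)$ satisfies

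$$g(t)/g=(1-a+at)(1-b+b/t)=1+P(t-1)+Q(1/t-1). \tag{3}$$

This function is convex, and its derivative at $t=1$ is $P-Q=\rho_{pq}$.

LEMMA 2. If $\rho_{pq}\ne0$ and $g(t)$ attains a minimum over $t>0$, that minimum is at most $(1-\rho_{pq}^2)\,g$.

PROOF. Since $P\ne Q$, a minimum exists only if both are positive. The minimum of (3) is then $1-(\sqrt P-\sqrt Q)^2$. Now

$$\sqrt P+\sqrt Q\le\tfrac12(a+1-b)+\tfrac12(b+1-a)=1,$$

so $|\sqrt P-\sqrt Q|\ge|P-Q|=|\rho_{pq}|$. ∎

## 4. THE ALGORITHM AND ITS CONVERGENCE

In this notation the algorithm of Shaftel and Thompson is as follows.

**Step 1.** Start from any tree solution. Call its value $G$.

**Step 2.** Compute $\rho$. A cell $(i,j)\in T$ is *eligible* if (a) $\rho_{ij}<0$, or (b) $\rho_{ij}>0$ and the cell is raised. If no cell is eligible, stop.

**Step 3.** Choose an eligible cell $(p,q)$. Move $t$ from 1, upward in case (a) and downward in case (b), until one of the following first holds:

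- (i) $g(t)$ is at its minimum, so that the dual variable of $(p,q)$ is zero. Keep $T$.
- (ii) In case (b), the cell $(p,q)$ is tight. Keep $T$.
- (iii) A cell $(h,k)\notin T$ whose product is falling is tight. Replace $(p,q)$ by $(h,k)$ in $T$.

Ties may be broken in any way. Normalize the new pair and return to Step 2.

While $t$ moves, the pair stays feasible and $g$ strictly decreases. By (1), $t$ cannot tend to $0$ or $\infty$, so one of the three events does occur.

Call a step *free* if it ends by (i), and *blocked* otherwise. Call it *null* if it ends at $t=1$, which is possible only by (iii). Write $\sigma=|\rho_{pq}|$ for the chosen cell. Let $\delta$ be the largest $|\rho_{ij}|$ over eligible cells, with $\delta=0$ if there are none. We impose two conditions on the choice of cell.

**(A)** There is a constant $\theta>0$ such that $\sigma\ge\theta\delta$ at every step.

**(B)** A null step is taken on a tight cell only if every raised cell has $|\rho_{ij}|<\sigma/2$.

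Choosing the eligible cell with the largest $|\rho_{ij}|$ satisfies (A). By (1), so does choosing the largest $|\lambda_{ij}|$. This is the indicator rule suggested in Section 7 of [10], applied to both kinds of eligible cell.

Condition (B) is vacuous whenever $R^*$ is nondegenerate. The reason is that the entering cell of a null step closes a cycle on which $x_iy_j=r^*_{ij}$. We include (B) so that nondegeneracy need be assumed of $R$ alone. It can always be met: if a proposed choice violates it, choose the offending raised cell instead. That cell is eligible, and (A) still holds with $\theta/2$.

LEMMA 3. At every stage, $\log(g/\bar g)\le C\delta$, where $C=2(m+n-1)\log(G/c)$.

PROOF. Apply Lemma 1 to the flow on $T$. An ineligible cell either has $\rho_{ij}=0$, or has $\rho_{ij}>0$ and $x_iy_j=r_{ij}\le\bar x_i\bar y_j$. Its term is therefore at most zero. By (1), each of the at most $m+n-1$ eligible cells contributes at most $2\delta\log(G/c)$. ∎

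LEMMA 4. If $R$ is nondegenerate, an infinite run satisfying (B) has infinitely many free steps.

PROOF. Suppose that all steps from some point on are blocked. A blocked step makes the chosen cell tight or replaces it by a tight cell, and it changes no other basic product. So eventually only tight cells are chosen, and the raised cells and their products stay fixed. From then on $T$ determines the pair, so $g$ takes finitely many values. Hence eventually every step is null.

Consider such a step, from $T$ to $T'$, with flows $\rho$ and $\rho'$. The pair does not move, so $\rho'-\rho$ has zero row and column sums. It therefore vanishes off the unique cycle of $T\cup T'$ and has constant absolute value on that cycle. This constant is $\sigma$, since $\rho'_{pq}=0$.

By nondegeneracy some cell $e$ of the cycle is not tight. The entering and leaving cells are tight, so $e$ is raised in both bases. Apply (B) to this step and to the next, whose chosen flow has absolute value $\sigma'$:

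$$\sigma=|\rho'_e-\rho_e|<\sigma'/2+\sigma/2 .$$

Thus $\sigma$ strictly increases at every step. This is impossible, since the pair is fixed and there are finitely many trees. ∎

THEOREM 2 (Convergence Theorem). Let $R$ be nondegenerate, and let the cells be chosen subject to (A) and (B). From any start, the algorithm either stops at $(\bar x,\bar y)$ or produces an infinite sequence converging to $(\bar x,\bar y)$.

PROOF. If it stops, then $\delta=0$, and $g=\bar g$ by Lemma 3.

Otherwise Lemma 4 gives infinitely many free steps. By Lemma 2 and (A), each lowers $\log g$ by at least $\sigma^2\ge\theta^2\delta^2$. Since $g$ never increases and $g\ge\bar g>0$, we have $\delta\to0$ along the free steps. By Lemma 3, $g\to\bar g$ along these steps, and hence along the whole run. The iterates lie in a compact set, and by Theorem 1 their only limit point is $(\bar x,\bar y)$. ∎

This completes the convergence proof. The dual part of the answer, and the duality theorem of [10], now follow as consequences.

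COROLLARY 1. Under the hypotheses of Theorem 2, the flows end at, or converge to, a flow $\bar\rho\ge0$ supported on cells that are tight at the optimum. Thus the dual variables also reach or approach an optimal dual solution. From some stage on, all cells of the forest $F=\{(i,j):\bar\rho_{ij}>0\}$ are basic and tight.

PROOF. For a finite run this is the stopping test. In an infinite run, some tree is the basis at infinitely many free steps. Let $\bar\rho$ be its flow at $(\bar x,\bar y)$. Along these steps $\rho\to\bar\rho$ by (2), and $\delta\to0$. Hence $\bar\rho\ge0$, and the cells of $F$ are tight at all sufficiently late steps of this subsequence.

Every tree containing $F$ has flow $\bar\rho$ at the optimum. So at all sufficiently late stages, $T\supseteq F$ implies $\rho>0$ on $F$. If the cells of $F$ are also tight, they are ineligible and remain basic and tight after the step. By induction they remain so forever, and $\rho\to\bar\rho$. ∎

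COROLLARY 2 (Duality Theorem). For any $R$, degenerate or not, a feasible pair is optimal if and only if it has a nonnegative flow with $f=g$.

PROOF. Such a flow is supported on tight cells, so Lemma 1 gives optimality. For nondegenerate $R$, Corollary 1 gives the converse.

In general, $R$ is a limit of nondegenerate matrices with the same zero entries, since only finitely many nontrivial polynomial equations must be avoided. Their optima and nonnegative flows are bounded. A limit point is a feasible pair for $R$ with a nonnegative flow on its tight cells. By the first part and Theorem 1, this pair is $(\bar x,\bar y)$. ∎

## 5. EXAMPLES

The examples are not used in the proof. The first shows that (A) cannot be omitted, even if the most negative dual variable is chosen whenever one exists. Take the nondegenerate problem

$$R=\begin{pmatrix}1&0&0&0\\0&1&0&0\\0&0&1&1\end{pmatrix},$$

with $T$ consisting of $(1,1)$, $(2,2)$ and all of row 3. Consider the unnormalized pairs

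$$x=(1/s_1,\ 1/s_2,\ 1),\qquad y=(s_1,\ s_2,\ 1,\ 3).$$

Only $(3,1)$ and $(3,2)$ can have negative flow, since every other basic cell meets a leaf of $T$. Steps on these two cells change $s_1$ and $s_2$ respectively. They are free, because all nonbasic requirements are zero.

The minimizing value of $s_1$ is $\varphi(s_2)$, and that of $s_2$ is $\varphi(s_1)$, where

$$\varphi(s)=\sqrt{s(s+4)/(s+1)} .$$

For $0<s<2$ we have $s<\varphi(s)<2$. Starting from $s_1=s_2=1$, the algorithm can therefore raise the two cells alternately forever. After the first step, the chosen cell is always the only one with a negative dual variable. By Cauchy–Schwarz,

$$g=(1/s_1+1/s_2+1)(s_1+s_2+4)\ge16$$

throughout, whereas the all-ones pair is feasible with value 12. The eligible cell $(3,4)$ has been neglected.

The second example shows that (B) cannot be omitted. Join two rows $u,v$ by three internally disjoint paths of six cells each, giving 8 rows and 9 columns. Give the nodes along each path the weights $6,1,2,6,2,1,6$. Let $x$ be the row weights, and $y$ the column weights divided by 24.

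Put $r_{ij}=x_iy_j$ on the four inner cells of each path. On the six end cells, let $r_{ij}$ be $x_iy_j$ divided by a prime, using six different primes. Put $r_{ij}=0$ elsewhere. The primes make $R$ nondegenerate. The pair is feasible but not optimal, since row $u$ has no tight cell.

For a flow supported on these paths, the values of $24\rho$ along path $k$, from $u$ to $v$, are

$$\alpha_k+2,\quad -1-\alpha_k,\quad \alpha_k+3,\quad 3-\alpha_k,\quad \alpha_k-1,\quad 2-\alpha_k,$$

where $\alpha_1+\alpha_2+\alpha_3=0$. Write $[k,s]$ for the inner cell of path $k$ whose flow vanishes at $\alpha_k=s$. Omitting two inner cells on different paths gives a basis. The following are two consecutive null steps.

| Omitted cells | $\alpha$ | Chosen cell | Its $24\rho$ | Entering cell |
|---|---|---|---|---|
| $[1,3],\ [3,-1]$ | $(3,-2,-1)$ | $[2,1]$ | $-3$ | $[3,-1]$ |
| $[1,3],\ [2,1]$ | $(3,1,-4)$ | $[3,-3]$ | $-1$ | $[1,3]$ |
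| $[3,-3],\ [2,1]$ | $(2,1,-3)$ | | | |

In each step both cells cross the cut, with the row of the chosen cell and the column of the entering cell on the side of $u$. The entering product is therefore falling, as (iii) requires.

The last basis is the image of the first under the symmetry $[k,s]\mapsto[k-1,-s]$, with $k$ taken modulo 3, which reverses and permutes the paths. This symmetry has order six and preserves the weights and the tight cells. Repeating the two steps through it gives a cycle of twelve null steps. Being periodic, this run satisfies (A) for some $\theta>0$.

## 6. CONCLUSIONS

The same proof gives several further facts.

a.) Under the hypotheses of Theorem 2, $\log(g/\bar g)\le C^2/(\theta^2N)$ after $N\ge1$ free steps. Indeed, while $E=\log(g/\bar g)$ is positive, each free step lowers it by at least $\theta^2E^2/C^2$, and so raises $1/E$ by at least $\theta^2/C^2$. Lemma 3 also gives a computable error bound at any stage.

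b.) For convergence of an infinite run, (A) need only hold at infinitely many free steps. We make no claim for rules, such as a fixed cyclic scan, that do not guarantee this.

c.) Theorem 2 also holds if $\delta$ in (A) is replaced by the largest of the numbers $-\rho_{ij}$ and $\rho_{ij}z_{ij}$, where $z_{ij}=x_iy_j-r_{ij}$. This is the kind of indicator used in Zangwill's convex simplex method [13]. Only the constant in Lemma 3 changes, because $\log w\le w-1$ bounds a term with $\rho_{ij}>0$ by $\rho_{ij}z_{ij}G/c^2$.

d.) Nondegeneracy and (B) serve only to exclude an endless string of null steps. For degenerate problems, the proof therefore applies to any run that satisfies (A) and contains no such string.
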